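# A short convergence proof for inexact Newton-type algorithms at a simple eigenvalue of a nonlinear eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the result of Szyld and Xue that inexact Newton-type algorithms for $T(\lambda)v=0$ retain the local convergence orders of the exact algorithms under suitable inner tolerances. As in their work, $T$ is analytic, $\lambda$ is algebraically simple, and the Rayleigh functional, where used, is nondegenerate. One error identity yields their theorems on inverse iteration, Rayleigh quotient iteration and residual inverse iteration at full strength. It also covers the single-vector Jacobi-Davidson method. For that method, two assertions of their 2011 report on the locally symmetric case are false as stated; we give a counterexample and prove a corrected theorem.

**Key words.** nonlinear eigenvalue problems, inexact inner solves, Rayleigh quotient iteration, order of convergence

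**AMS subject classifications.** 65F15, 15A18, 65H17.

## 1. Introduction

Newton-type algorithms for a nonlinear eigenvalue problem (NEP) $T(\lambda)v=0$ solve one linear system per step; see the survey [4]. For large problems these systems are solved approximately, and one needs to know which tolerances preserve the order of convergence. Szyld and Xue [11] studied this question for four algorithms near a simple eigenvalue. Their central result, Theorem 3.6, concerns inexact Rayleigh quotient iteration (IRQI) with a nondegenerate Rayleigh functional. Local convergence is at least linear for a small fixed tolerance and at least quadratic for tolerances proportional to the error. Both orders rise by one if $T(\lambda)$ has a symmetry that the Rayleigh functional exploits.

The proof in [11] combines Keldysh's representation of the resolvent, generalized sines and cosines, decompositions of five vectors, and a theorem from [10] on Rayleigh functionals. Each of the other three algorithms requires a separate argument. Later work treats degenerate eigenvalues [12], inexact Jacobi-Davidson (JD) for polynomial problems [13], quasi-Newton interpretations with exact solves [5], and contour integral extensions of residual inverse iteration [7]. The last two also rely on Keldysh's theorem. We have not found a shorter proof of the IRQI theorem for general NEPs in the literature.

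Our proof rests on the identity (2.9), which expresses the new error through the old ones without expanding $T(\mu)^{-1}$. After two short lemmas, each algorithm is handled by a substitution. No result from the references is used.

Several ingredients are known. The nonsingularity of the bordered system at a simple eigenvalue is classical [6], and Schreiber [9] uses bordered systems to analyze the exact methods. Moving the inner residual into the border is an idea of Freitag and Spence [2], applied in [11] to standard inverse iteration only. The use of divided differences comes from Neumaier [8]. For linear problems, bounds containing the shift error as a factor appear in [1, 3]. What we add is the observation that the bordered error equation, written with a divided difference, displays this factor exactly, whatever the shift and the residual. A Newton-type argument therefore suffices even for the cubic rate.

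References to [11] are to the August 2011 report. We have not compared it with the text of the journal version, and our correction of its Theorem 4.4 refers to the report only.

Section 2 contains the two lemmas. Section 3 treats inverse iteration and IRQI, and Section 4 treats residual inverse iteration and JD. Closed-form examples are given in Section 5, and conclusions in Section 6.

## 2. Preliminaries

### 2.1. Problem description

Throughout, $T(\mu)\in\mathbb C^{n\times n}$ is analytic near a simple zero $\lambda$ of $\det T$, and

$$T(\lambda)v=0,\qquad u^Hv=1,\qquad b_*=T'(\lambda)v .$$

The letter $C$ denotes constants that may change from line to line. They depend only on $T,u,v$ and on the fixed parameters $\omega,\gamma,\tau_{\max}$ introduced below. The same holds for the thresholds implied by "small" and "close".

On a small disc about $\lambda$, define the divided difference $T[\mu,\nu]=\int_0^1T'(\nu+s(\mu-\nu))\,ds$. Then $T[\mu,\mu]=T'(\mu)$, and

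$$T(\mu)-T(\nu)=(\mu-\nu)T[\mu,\nu],\qquad T(\mu)v=(\mu-\lambda)T[\mu,\lambda]v. \tag{2.1}$$

Since $T'$ is bounded and Lipschitz on the disc,

$$\|T[\mu,\nu]x-T[\mu,\lambda]v\|\le C\,(\|x-v\|+|\nu-\lambda|). \tag{2.2}$$

Let the columns of $Z$ be a basis of $u^\perp$. By (2.1),

$$\det T(\mu)\,\det\begin{pmatrix}v&Z\end{pmatrix}=(\mu-\lambda)\det\begin{pmatrix}T[\mu,\lambda]v&T(\mu)Z\end{pmatrix}.$$

The zero at $\lambda$ is simple, so $\begin{pmatrix}b_*&T(\lambda)Z\end{pmatrix}$ is nonsingular. Hence $\ker T(\lambda)=\operatorname{span}\{v\}$, and there is a unique $w$ with

$$w^HT(\lambda)=0,\qquad w^Hb_*=1. \tag{2.3}$$

### 2.2. Nonlinear Rayleigh functional

The Rayleigh functional $\rho_F(x)$ is the root near $\lambda$ of $p^HT(\rho)x=0$. The auxiliary vector $p\ne0$ may change from step to step. We require the nondegeneracy condition

$$|p^Hb_*|\ge\omega\|p\|\quad\text{for a fixed }\omega>0. \tag{2.4}$$

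For $p=x$ near $v$, this follows from the hypothesis $v^HT'(\lambda)v\neq0$ under which the functional is introduced in [11, Theorem 2.1].

We speak of the *locally symmetric case* if

$$T(\lambda)^H=\pm T(\lambda)\ \text{ and }\ p=x,\qquad\text{or}\qquad T(\lambda)^T=\pm T(\lambda)\ \text{ and }\ p=\bar x .$$

**We put $m=2$ in this case and $m=1$ otherwise.** If $m=2$, then

$$\|T(\lambda)^Hp\|=\|T(\lambda)x\|\le C\|x-v\|. \tag{2.5}$$

In particular, $p$ is a nonzero multiple of $w$ when $x=v$, so (2.4) holds automatically near $v$.

The orders in the following lemma are known from [10].

**Lemma 2.1.** *There is a closed disc $D$ centered at $\lambda$ such that, if $e=\|x-v\|$ is small and (2.4) holds, then $p^HT(\rho)x=0$ has exactly one root $\rho\in D$. It satisfies*

$$|\rho-\lambda|\le Ce^m,\qquad \|T(\rho)x\|\le Ce,\qquad p^HT'(\rho)x\ne0. \tag{2.6}$$

*Proof.* Let $g(\mu)=\mu-p^HT(\mu)x/(p^Hb_*)$. If $D$ and $e$ are small, then $|g'(\mu)|\le\|b_*-T'(\mu)x\|/\omega\le\frac12$ on $D$. Using (2.5) when $m=2$, we also have

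$$|g(\lambda)-\lambda|=\frac{|p^HT(\lambda)(x-v)|}{|p^Hb_*|}\le\frac{\|T(\lambda)^Hp\|}{\omega\|p\|}\,e\le Ce^m .$$

For small $e$, therefore, $g$ is a contraction of $D$ into itself. Its unique fixed point satisfies $|\rho-\lambda|\le2|g(\lambda)-\lambda|$, which is the first bound. The second follows from $T(\rho)x=T(\rho)(x-v)+T(\rho)v$ and (2.1). The last assertion holds because $g'(\rho)\ne1$. □

### 2.3. The error identity

Define

$$\tau_*=\frac1{\|w\|\,\|b_*\|},$$

and fix any $\tau_{\max}\in(0,\tau_*)$. Let $\mathcal B$ be the closed ball with center $b_*$ and radius $\frac12(\tau_{\max}+\tau_*)\|b_*\|$. This radius is less than $1/\|w\|$, so $w^Hb\ne0$ for all $b\in\mathcal B$ by (2.3).

**Lemma 2.2.** *There is a constant $K$ such that the following hold for all $\mu$ close to $\lambda$ and all $b\in\mathcal B$.*

*(a) If $u^Hx_+=1$ and $T(\mu)x_+=\theta b-r$ for some $\theta\in\mathbb C$ and $r\in\mathbb C^n$, then*

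$$\|x_+-v\|+|\mu-\theta-\lambda|\le K\big(|\mu-\lambda|\,\|b-T[\mu,\lambda]v\|+\|r\|\big). \tag{2.7}$$

*(b) If $T(\mu)y=b$, then $u^Hy\neq0$, and (2.7) holds with $x_+=y/(u^Hy)$, $\theta=1/(u^Hy)$ and $r=0$.*

*Proof.* Suppose $T(\lambda)z+\beta b=0$ with $z\perp u$ and $b\in\mathcal B$. Multiplying by $w^H$ gives $\beta=0$, and then $z\in\operatorname{span}\{v\}\cap u^\perp=\{0\}$. Thus $\|T(\lambda)z+\beta b\|$ has a positive minimum, say $2/K$, on the compact set where $z\perp u$, $\|z\|+|\beta|=1$ and $b\in\mathcal B$. As soon as $\|T(\mu)-T(\lambda)\|\le1/K$, we obtain

$$\|z\|+|\beta|\le K\|T(\mu)z+\beta b\|\qquad(z\perp u,\ \beta\in\mathbb C,\ b\in\mathcal B). \tag{2.8}$$

Under the hypothesis of (a), the second formula in (2.1) gives

$$\boxed{\,T(\mu)(x_+-v)+(\mu-\theta-\lambda)\,b=(\mu-\lambda)\big(b-T[\mu,\lambda]v\big)-r.\,} \tag{2.9}$$

Since $x_+-v\perp u$, (2.8) yields (2.7). In (b), $u^Hy=0$ would contradict (2.8) with $z=y$ and $\beta=-1$. The rest of (b) follows from (a). □

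### 2.4. Error measures and orders of convergence

We scale the iterates so that $u^Hx^{(i)}=1$ and put $e^{(i)}=\|x^{(i)}-v\|$. This loses nothing for IRQI and JD, which allow other normalizations, because their steps commute with scaling. When discussing one step, we omit the superscript and mark the new iterate by $+$.

We pass from one-step bounds to convergence by the usual induction. Suppose a bound holds for $e\le\epsilon$ and implies $e_+\le e/2$ there. Then $e^{(0)}\le\epsilon$ makes it valid at every step, and $e^{(i)}\to0$. By (2.6), the error of the pair $(\rho_F(x),x)$ lies between $e$ and $Ce$, so the pairs converge with the same order.

Some statements in [11] use the generalized tangent, whose modulus is

$$|t|=\frac{\|W^HT'(\lambda)x\|}{|w^HT'(\lambda)x|}=\frac{\|W^HT'(\lambda)(x-v)\|}{|w^HT'(\lambda)x|},$$

where the columns of $W$ are an orthonormal basis of $b_*^\perp$. The denominator tends to $1$ as $x\to v$. It is assumed in [11] that $T'(\lambda)$ is nonsingular. In that case $W^HT'(\lambda)$ has kernel $\operatorname{span}\{v\}$ and is injective on $u^\perp$, so $e/C\le|t|\le Ce$ near $v$. Our tolerance conditions and orders are then the same in either measure. This includes linear convergence, because the contraction factors below can be made arbitrarily small.

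## 3. Variants of inexact inverse iteration

The two algorithms of this section differ only in their shifts.

**Algorithm 3.1. Standard inexact inverse iteration and IRQI**

Given $x^{(0)}$, and also $\mu^{(0)}$ for the standard version, do for $i=0,1,\dots$

1. For IRQI, choose $p^{(i)}$ and set $\mu^{(i)}=\rho_F(x^{(i)})$.
2. Find $y^{(i)}$ with $T(\mu^{(i)})y^{(i)}=T'(\mu^{(i)})x^{(i)}-res^{(i)}$, where $\|res^{(i)}\|\le\tau^{(i)}\|T'(\mu^{(i)})x^{(i)}\|$.
3. Set $x^{(i+1)}=y^{(i)}/(u^Hy^{(i)})$.
4. For the standard version, set $\mu^{(i+1)}=\mu^{(i)}-1/(u^Hy^{(i)})$.

As usual, the iteration stops if a shift equals $\lambda$ exactly. For every other shift near $\lambda$, the matrix in Step 2 is nonsingular.

Consider a step with $\tau\le\tau_{\max}$, and put $b=T'(\mu)x-res$. Then

$$\|b-b_*\|\le\|T'(\mu)x-b_*\|+\tau_{\max}\|T'(\mu)x\| .$$

The right-hand side tends to $\tau_{\max}\|b_*\|$ as $(\mu,x)\to(\lambda,v)$, so $b\in\mathcal B$ near the eigenpair. By Lemma 2.2(b), Steps 3 and 4 are well defined. The same lemma and (2.2) with $\nu=\mu$ give

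$$e_++\Big|\mu-\frac1{u^Hy}-\lambda\Big|\le C\,|\mu-\lambda|\,\big(\tau+e+|\mu-\lambda|\big). \tag{3.1}$$

### 3.1. The standard inexact inverse iteration

With $E=e+|\mu-\lambda|$, inequality (3.1) gives $E_+\le C(\tau+E)E$. The factor $C(\tau+E)$ is at most $\frac12$ when $\tau$ and $E$ are small. The induction of Section 2.4, applied to $E$, proves [11, Theorem 3.5].

**Theorem 3.2.** [Local convergence of the standard version] *Let $\lambda$ be simple, $\tau^{(i)}\le\tau_{\max}$, and $E^{(0)}$ sufficiently small. If $\tau^{(i)}\le\tau_0$ for a sufficiently small $\tau_0>0$, then $(\mu^{(i)},x^{(i)})\to(\lambda,v)$ at least linearly. If $\tau^{(i)}\le\gamma E^{(i)}$ for a fixed $\gamma$, the convergence is at least quadratic.*

### 3.2. Inexact Rayleigh quotient iteration

For IRQI, Lemma 2.1 gives $|\mu-\lambda|\le Ce^m$. Thus, for small $e$, (3.1) becomes

$$e_+\le C(\tau+e)\,e^m. \tag{3.2}$$

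The main theorem follows from this bound.

**Theorem 3.3.** [Local convergence of IRQI] *Let $\lambda$ be simple, let the $p^{(i)}$ satisfy (2.4), and let $\tau^{(i)}\le\tau_{\max}<\tau_*$. If $x^{(0)}$ is sufficiently close to $v$ in direction, then IRQI converges to $(\lambda,v)$*

1. *at least linearly, if $\tau^{(i)}\le\tau_0$ for a sufficiently small $\tau_0>0$;*
2. *at least quadratically in the locally symmetric case, with no further condition on $\tau^{(i)}$;*
3. *at least quadratically, if $\tau^{(i)}\le\gamma e^{(i)}$ for a fixed $\gamma$;*
4. *at least cubically in the locally symmetric case, if $\tau^{(i)}\le\gamma e^{(i)}$ for a fixed $\gamma$.*

*Proof.* In the four cases, (3.2) bounds $e_+$ by $C(\tau_0+e)e$, $Ce^2$, $Ce^2$ and $Ce^3$, respectively. Choose $\tau_0$ with $C\tau_0\le\frac14$. Each bound is then at most $e/2$ for small $e$, and the induction of Section 2.4 applies. □

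**Remark 3.4.** Theorem 3.6 of [11] assumes $\tau_{\max}<(|c^{(0)}|-d)/(\zeta\|w\|)$. There $|c^{(0)}|\le1$, $d>0$, and $\zeta$ bounds $\|T'(\mu)x\|$ near $(\lambda,v)$, so that $\zeta\ge\|b_*\|$. All these tolerances lie below $(1-d)\tau_*$, and Theorem 3.3 therefore contains that theorem.

## 4. Variants of the Davidson-type method

The next two algorithms compute a correction to $x$. Lemma 2.2 applies to both.

### 4.1. Inexact residual inverse iteration

**Algorithm 4.1. Inexact residual inverse iteration**

Given $x^{(0)}$ and a fixed shift $\sigma\ne\lambda$, do for $i=0,1,\dots$

1. Choose $p^{(i)}$ and set $\rho^{(i)}=\rho_F(x^{(i)})$.
2. Find $\Delta x^{(i)}$ with $T(\sigma)\Delta x^{(i)}=-T(\rho^{(i)})x^{(i)}-res^{(i)}$, where $\|res^{(i)}\|\le\tau^{(i)}\|T(\rho^{(i)})x^{(i)}\|$.
3. Set $y^{(i)}=x^{(i)}+\Delta x^{(i)}$ and $x^{(i+1)}=y^{(i)}/(u^Hy^{(i)})$.

Put $h=|\sigma-\lambda|$, and suppose that $\tau\le\gamma h$ and $|\rho-\lambda|\le h/2$. Then $|\sigma-\rho|\ge h/2$, and (2.1) gives

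$$T(\sigma)\frac{y}{\sigma-\rho}=b,\qquad\text{where}\quad b=T[\sigma,\rho]x-\frac{res}{\sigma-\rho}.$$

By (2.6), the last term has norm at most $2\gamma\|T(\rho)x\|\le Ce$. Hence $\|b-T[\sigma,\lambda]v\|\le Ce$ by (2.2) and (2.6). In particular, $b\in\mathcal B$ for small $h$ and $e$. Lemma 2.2(b) with $\mu=\sigma$, followed by Lemma 2.1, yields

$$e_+\le Che,\qquad|\rho_+-\lambda|\le Che .$$

For small $h$ and $e$, these bounds are at most $e/2$ and $h/2$, respectively. The hypotheses thus pass to the next step, and induction proves [11, Theorem 4.2].

**Theorem 4.2.** [Local convergence of inexact residual inverse iteration] *Let $\lambda$ be simple, let the $p^{(i)}$ satisfy (2.4), and let $\tau^{(i)}\le\gamma|\sigma-\lambda|$ for a fixed $\gamma$. Suppose that $|\sigma-\lambda|>0$ and $e^{(0)}$ are sufficiently small, and that $|\rho^{(0)}-\lambda|\le\frac12|\sigma-\lambda|$. Then Algorithm 4.1 converges to $(\lambda,v)$, and $e^{(i+1)}\le C|\sigma-\lambda|\,e^{(i)}$ with $C$ independent of $\sigma$.*

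Analyticity has been used only through the Lipschitz continuity of $T'$. The proof therefore also covers real problems with twice continuously differentiable $T$, the smoothness assumed in [11, Section 4.1].

### 4.2. Single-vector Jacobi-Davidson method

**Algorithm 4.3. Single-vector JD**

Given $x^{(0)}$, do for $i=0,1,\dots$

1. Choose $p^{(i)}$ and $u^{(i)}$, and set $\rho^{(i)}=\rho_F(x^{(i)})$ and
$$\Pi^{(i)}=I-\frac{T'(\rho^{(i)})x^{(i)}p^{(i)H}}{p^{(i)H}T'(\rho^{(i)})x^{(i)}}.$$
2. Find $\Delta x^{(i)}\perp u^{(i)}$ with $\Pi^{(i)}T(\rho^{(i)})\Delta x^{(i)}=-T(\rho^{(i)})x^{(i)}-res^{(i)}$, where $\|res^{(i)}\|\le\tau^{(i)}\|T(\rho^{(i)})x^{(i)}\|$.
3. Normalize $x^{(i)}+\Delta x^{(i)}$ to obtain $x^{(i+1)}$.

The customary right projector is omitted because it fixes $\Delta x^{(i)}$. We assume

$$|u^{(i)H}v|\ge\omega\|u^{(i)}\|>0. \tag{4.1}$$

For suitable $\omega$, this holds for $u^{(i)}=u$, and for $u^{(i)}=x^{(i)}$ near $v$.

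First let $u^{(i)}=u$. For small $e$, the projector $\Pi$ exists by (2.6), and $b=T'(\rho)x$ lies in $\mathcal B$. By (2.8) and a dimension count, $T(\rho)z+\beta b=-T(\rho)x$ has a solution with $z\perp u$. Applying $\Pi$ shows that Step 2 can be carried out for every $\tau\ge0$.

Since $\Pi$ changes any vector by a multiple of $b$, every outcome $x_+=x+\Delta x$ satisfies

$$T(\rho)x_+=\theta b-res,\qquad u^Hx_+=1$$

for some $\theta$. Lemma 2.2(a), (2.2) and (2.6) now give

$$e_+\le C(\tau+e^m)\,e. \tag{4.2}$$

For variable $u^{(i)}$, scale $\tilde u=u^{(i)}$ so that $\tilde u^Hv=1$. By (4.1), it lies in the compact set $\{\tilde u:\tilde u^Hv=1,\ \|\tilde u\|\le1/\omega\}$. Taking the minimum in the proof of Lemma 2.2 over this set as well makes $K$ independent of $\tilde u$. Thus (4.2) holds uniformly when both iterates are normalized by $\tilde u$. The formula

$$\frac{x}{\tilde u^Hx}-v=\frac{(I-v\tilde u^H)(x-v)}{1+\tilde u^H(x-v)}$$

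and its counterpart for $u$ show that switching normalizations changes small errors by a bounded factor. Hence (4.2) also holds in the original normalization. The induction of Section 2.4 gives the following result.

**Theorem 4.4.** [Local convergence of single-vector JD] *Let $\lambda$ be simple, assume (2.4) and (4.1) at every step, and fix $\gamma>0$. If $x^{(0)}$ is sufficiently close to $v$ in direction, then Algorithm 4.3 converges to $(\lambda,v)$*

1. *at least linearly, if $\tau^{(i)}\le\tau_0$ for a sufficiently small $\tau_0>0$;*
2. *at least quadratically, if $\tau^{(i)}\le\gamma e^{(i)}$;*
3. *at least cubically in the locally symmetric case, if $\tau^{(i)}\le\gamma(e^{(i)})^2$.*

**Remark 4.5.** Parts 1 and 2 are the assertions of [11, Theorem 4.4] without symmetry. In the locally symmetric case, that theorem claims order two for a fixed tolerance and order three for $\tau^{(i)}=\mathcal O(e^{(i)})$. Both claims are false, as Example 5.2 shows. The orders measured in [11, Table 5.5] agree with Theorem 4.4 above.

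## 5. Examples

Take $T(\mu)=\operatorname{diag}(\mu,\mu-1)$, $\lambda=0$, $u=v=w=(1,0)^T$, and $x=p=(1,t)^T$ with $t$ real and $0<|t|<1$. This problem is locally symmetric, with

$$\tau_*=1,\qquad e=|t|,\qquad\rho=\frac{t^2}{1+t^2}.$$

**Example 5.1 (IRQI).** For $t>0$, the residual $res=(0,-\tau)^T$ meets the tolerance $\tau$ and gives $t_+=-(\tau+t)t^2$. Thus (3.2) is attained with $C=1$.

Next, the vector $y=2(1,-t)^T$ has relative residual $(1-t^2)/(1+t^2)<1$ and gives $t_+=-t$. The iteration can therefore cycle arbitrarily close to $v$ with tolerance $\tau_*$. So Theorem 3.3(2) does not in general extend to $\tau_{\max}=\tau_*$.

**Example 5.2 (JD).** Let $u^{(i)}=u$. Since $T(\rho)(1,-t^3)^T=\rho x$ and $\Pi x=0$, the exact correction is $\Delta x_*=(0,-t-t^3)^T$. The correction $(1-\tau)\Delta x_*$ has relative residual exactly $\tau$, and it gives

$$t_+=\tau t-(1-\tau)t^3 .$$

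Start from a sufficiently small $t>0$. For any fixed $\tau\in(0,1)$, the iterates stay positive and tend to zero with $t_+/t\to\tau$, so convergence is only linear. For $\tau=\gamma t$ with any $\gamma>0$, they stay positive and tend to zero with $t_+/t^2\to\gamma$, so convergence is only quadratic.

## 6. Conclusions

Near a simple eigenvalue, the convergence orders of all four inexact algorithms follow from the identity (2.9), together with Lemma 2.1 when a nondegenerate Rayleigh functional is used. The identity also explains why IRQI and JD need different tolerances. In IRQI the inner residual is part of $b$, so it is multiplied by the shift error and benefits from local symmetry. In JD it enters as the additive term $r$, which a more accurate shift does not reduce.

## References

[1] J. Berns-Müller, I. G. Graham and A. Spence, *Inexact inverse iteration for symmetric matrices*, Linear Algebra and its Applications, Vol. 416 (2006), pp. 389–413.

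[2] M. A. Freitag and A. Spence, *Convergence of inexact inverse iteration with application to preconditioned iterative solves*, BIT Numerical Mathematics, Vol. 47 (2007), pp. 27–44.

[3] M. A. Freitag and A. Spence, *Convergence theory for inexact inverse iteration applied to the generalised nonsymmetric eigenproblem*, Electronic Transactions on Numerical Analysis, Vol. 28 (2007), pp. 40–64.

[4] S. Güttel and F. Tisseur, *The nonlinear eigenvalue problem*, Acta Numerica, Vol. 26 (2017), pp. 1–94.

[5] E. Jarlebring, A. Koskela and G. Mele, *Disguised and new quasi-Newton methods for nonlinear eigenvalue problems*, arXiv:1702.08492, 2017.

[6] H. B. Keller, *Numerical solution of bifurcation and nonlinear eigenvalue problems*, in Applications of Bifurcation Theory, P. H. Rabinowitz, ed., Academic Press, New York, 1977, pp. 359–384.

[7] D. Kressner, Y. Liu, J. E. Roman, M. Shao and N. Shao, *Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems*, arXiv:2606.13357, 2026.

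[8] A. Neumaier, *Residual inverse iteration for the nonlinear eigenvalue problem*, SIAM Journal on Numerical Analysis, Vol. 22 (1985), pp. 914–923.

[9] K. Schreiber, *Nonlinear Eigenvalue Problems: Newton-type Methods and Nonlinear Rayleigh Functionals*, Ph.D. thesis, TU Berlin, 2008.

[10] H. Schwetlick and K. Schreiber, *Nonlinear Rayleigh functionals*, Linear Algebra and its Applications, doi:10.1016/j.laa.2010.06.048.

[11] D. B. Szyld and F. Xue, *Local convergence analysis of several inexact Newton-type algorithms for general nonlinear eigenvalue problems*, Report 11-08-09, Department of Mathematics, Temple University, August 2011. Journal version: Numerische Mathematik, doi:10.1007/s00211-012-0489-1.

[12] D. B. Szyld and F. Xue, *Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems. I. Classical algorithms*, Numerische Mathematik, doi:10.1007/s00211-014-0639-8.

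[13] T. Zhao, *A convergence analysis of the inexact simplified Jacobi–Davidson algorithm for polynomial eigenvalue problems*, Journal of Scientific Computing, doi:10.1007/s10915-017-0582-9.
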